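# Simplex-Structured Matrix Factorization under the Facet-Based Conditions: Robustness, Hardness, and Polynomial-Time Recovery of Well-Sampled Facets

Claude

*Autonomous unpublished manuscript*

## Abstract

Abdolali and Gillis proved that simplex-structured matrix factorization (SSMF) is identifiable under their facet-based conditions (FBC). Their guarantee concerns noiseless data, and the known bounds on the cost of their algorithms are exponential in the rank $r$. We improve it in both respects. First, under the FBC alone, the basis polytope can be recovered with an error linear in the noise. With a margin in the FBC, adversarial outliers are also tolerated. Second, we give an algorithm that runs in polynomial time when each facet carries a $1/\mathrm{poly}(r)$ fraction of $n\ge r^{C\log r}$ points, drawn from an unknown Gaussian or highly mixed Dirichlet distribution. The other points are arbitrary, subject to the FBC, and neither separability nor the sufficiently scattered condition is needed. For $n=r^{\Theta(\log r)}$, the cost drops from exponential to $r^{O(\log r)}$. Finally, some assumption of this kind is unavoidable: under the FBC alone, recovery is NP-hard under randomized reductions, even when every facet contains a quarter of the data.

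## 1 Introduction

Many data sets consist of mixtures of a few unknown sources, such as the materials in a hyperspectral image or the topics in a corpus. Recovering the sources is hardest when no observation is close to being pure.

**Simplex-structured matrix factorization.** An SSMF of $X\in\mathbb R^{m\times n}$ is a decomposition $X=WH$, where $W$ has $r$ columns and the columns of $H$ are nonnegative and sum to one. The data points $x_1,\dots,x_n$ then lie in the polytope $P=\operatorname{conv}(W)$, whose dimension we denote by $d-1$. In the full-rank case $d=r$, this polytope is a simplex.

**Identifiability.** Any polytope enclosing the data yields an SSMF, so further conditions are needed to single out $W$. The FBC of Abdolali and Gillis [1] ask that each facet of $P$ contain at least $s\ge d$ data points, and that the other facets of $\operatorname{conv}(X)$ contain fewer. The main result of [1] is that $W$ is then determined by $X$. It is found by enumerating the facets of $\operatorname{conv}(X)$ (the algorithm BFPI) or by solving mixed integer programs (GFPI). That paper asks about polynomial-time recovery, and leaves guarantees under noise and outliers open.

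**Contribution and outline of the paper.** After a review of earlier work in Section 2, we address these questions as follows.

1. Section 3 extends the recovery theorem of [1] to noise and outliers (Theorem 1).
2. Section 4 introduces filtered facet-based polytope identification (FFPI). It finds every facet on which a fraction $\alpha$ of the data satisfies a deterministic moment condition, wherever the other points lie in $P$. It tolerates noise and allows $d<r$ (Theorem 2).
3. Section 5 proves the moment condition for Gaussian, Dirichlet and smoothed log-concave samples (Theorem 3). For the first two, FFPI costs $\mathrm{poly}(n)(d/\alpha)^{O(\log(2/\alpha))}$. This gives our main result, polynomial-time recovery of $W$ (Corollary 1).
4. Section 6 shows that, under standard complexity assumptions, the FBC alone allow neither polynomial nor subexponential time (Theorem 4).

Running times in Sections 4 and 5 count real arithmetic operations, and count a semidefinite program (SDP) as polynomial in its size. We do not analyze their bit complexity.

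## 2 Related works: SSMF algorithms and identifiability

**Separability and minimum volume.** If the columns of $W$ occur among the data, they can be found in polynomial time [3]. Volume minimization identifies a full-rank $W$ under the weaker sufficiently scattered condition (SSC) [11, 18]. A dual formulation appears in [2], and robustness under an expanded SSC is proved in [5]. The SSC forces $\operatorname{conv}(X)$ to contain the barycenter of each facet of $P$. In our setting, the points on a facet may occupy an arbitrarily small patch, anywhere inside it.

**Algorithms based on facet identification.** Besides [1], the closest work is that of Ge and Zou [12]. Their algorithm is polynomial and robust to noise. However, each face it finds must contain a data point in the relative interior of the convex hull of the other points on that face. Their sample bound for faces with $h$ vertices grows as $(4h)^h$. For Gaussian points on a facet, exponentially many are in fact necessary. Among $2^{o(d)}$ standard Gaussian vectors, $\langle g_i,g_j\rangle<\|g_i\|^2$ for all $i\ne j$ with high probability, so every point is extreme.

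**Robust subspace recovery.** One may also look for any hyperplane containing a fraction $\alpha$ of the data. The method of Hardt and Moitra [13] needs $\alpha$ to be about $1-1/d$. List-decoding algorithms [4, 20] allow small $\alpha$, but accurate recovery costs $d^{\mathrm{poly}(1/\alpha)}$, even for Gaussian inliers. This is exponential in $r$ when the data are shared among $r$ facets.

We obtain a logarithmic exponent by using the fact that all the other points lie on one side of a facet. A similar exponent arises from one-sided errors in halfspace learning [9]. Our algorithm builds on multi-filtering [8] and on sum-of-squares moment certificates [15, 17].

**Summary.** The table concerns the case $d=r$.

| Method | Condition | Noise guarantee | Cost bound |
|---|---|---|---|
| Separable NMF [3] | separability | yes | polynomial |
| Minimum volume [5] | expanded SSC | yes | nonconvex problem |
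| Face-Intersect [12] | properly filled faces | yes | polynomial |
| BFPI, GFPI [1] | FBC | no | exponential |
| Theorem 1 | FBC | yes | $n^{O(r)}$ |
| FFPI, Corollary 1 | FBC, $r^{\Theta(\log r)}$ random points per facet | yes | polynomial |

## 3 Identifiability under the FBC, with noise and outliers

As after the preprocessing in [1], we take the data points to be distinct and work in the affine hull of $P$, identified with $\mathbb R^D$, where $D=d-1\ge2$. For exact data this hull is found by linear algebra. For corrupted data we assume it is given.

For the analysis, we place the origin so that $P$ contains the ball of radius $\rho$ and lies in the ball of radius $R$, both centered at $0$. An affine function is *unit* if its gradient has Euclidean norm one. For a facet $F$ of $P$, let $\theta_F$ be the unit function that vanishes on $F$ and is nonnegative on $P$. Points *generate* $F$ if their affine hull is that of $F$.

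**Assumption 1 (FBC with parameter $s\ge d$ [1]).**

- a. The columns of $W$ are the $r$ vertices of $P$.
- b. All data points lie in $P$.
- c. Every facet of $P$ contains at least $s$ data points, and they generate it.
- d. Every facet of $\operatorname{conv}(X)$ that is not contained in a facet of $P$ has fewer than $s$ data points.

**Remark 1 (The parameter $s$).** We treat $s$ as given, as BFPI does. The uniqueness statement in the 2020 arXiv version of [1] lets two factorizations use different values of $s$, which is not valid when $d<r$. Indeed, cut $[0,1]^3$ by $x+y+2z\ge1$. Put four generic points on the new facet and five on each of the other six. The cube satisfies the FBC with $s=5$, the cut cube satisfies them with $s=4$, and both have eight vertices.

To allow $q<s$ outliers, we use the following version of Assumption 1.d.

> **(d$_q$)** Every affine function that is negative on at most $q$ data points, and zero on at least $s-q$ of them, is nonnegative on $P$.

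**Lemma 1.** *The FBC imply (d$_0$). If (d$_q$) holds, there is a constant $\kappa\ge1$, depending only on $X,P,s,q$, with the following property for all $t\ge0$. If an affine function $\theta$ satisfies $\theta<-t$ on at most $q$ data points and $|\theta|\le t$ on at least $s-q$ of them, then $\theta\ge-\kappa t$ on $P$.*

*Proof.* Let $\theta\neq0$ be nonnegative on the data, with at least $s$ zeros among them. It defines a face of $\operatorname{conv}(X)$, and it is a nonnegative combination of the functions defining the facets of $\operatorname{conv}(X)$ through that face. Each of these facets has at least $s$ data points, so it lies in a facet of $P$. Hence $\theta\ge0$ on $P$.

For the second claim, take index sets $J_1,J_2$ of sizes $n-q$ and $s-q$. By (d$_q$), the polyhedral cone
$$\{\theta:\ \theta(x_j)\ge0\ (j\in J_1),\quad \theta(x_j)=0\ (j\in J_2)\}$$
consists of functions that are nonnegative on $P$. Hoffman's bound [14] states that the distance to such a cone is at most a constant times the largest violation of its constraints. The claim follows because $P$ is bounded and there are finitely many pairs $(J_1,J_2)$. ∎

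The constant $\kappa$ is a condition number of the instance. A similar constant is assumed in [12].

As an example, suppose that only the facet hyperplanes of $P$ contain $d$ or more data points. Then (d$_q$) holds for every $q\le s-d$. A function with $s-q$ zeros is a multiple of some $\theta_F$. Another facet shares at most $d-1$ points with $F$, so a negative multiple is negative on more than $q$ points.

The next procedure turns a list of candidate facets into a polytope.

> **Algorithm 1 (Selection).**
>
> *Input:* observed points, a list of unit functions, and $s,q,\varepsilon,\gamma$.
>
> 1. Keep each $\theta$ such that $\theta<-(\gamma+\varepsilon)$ on at most $q$ observed points and $|\theta|\le\gamma+\varepsilon$ on at least $s$ observed points.
> 2. Return $\hat P=\{x:\theta(x)\ge0\text{ for all kept }\theta\}$.

We say that $\theta$ is *$\gamma$-close* to $F$ if $|\theta(x)-\theta_F(x)|\le\gamma$ whenever $\|x\|\le2R$.

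**Lemma 2.** *Assume the FBC and (d$_q$). Suppose we observe points $y_j$ with $\|y_j-x_j\|\le\varepsilon$, mixed with at most $q$ arbitrary points. Suppose the list contains a function $\gamma$-close to each facet of $P$. If $\delta:=\kappa(\gamma+2\varepsilon)/\rho<1$, then*
$$(1-\delta)P\subseteq\hat P\subseteq(1+\delta)P.\tag{1}$$

*Proof.* A kept function $\theta$ satisfies the hypothesis of Lemma 1 with $t=\gamma+2\varepsilon$, so $\theta\ge-\delta\rho$ on $P$. The ball of radius $\delta\rho$ around any point of $(1-\delta)P$ lies in $P$. Since $\theta$ is unit, the first inclusion follows.

Every listed function that is $\gamma$-close to a facet is kept. Let $\delta<\delta'\le1$, and let $x$ be on the boundary of $(1+\delta')P$. For some facet $F$,
$$\theta_F(x)=-\delta'\theta_F(0)\le-\delta'\rho<-\gamma,$$
so $x\notin\hat P$. The second inclusion follows because $\hat P$ is convex and contains $0$. ∎

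A probability vector $\lambda$ on the data points of $F$ has *width at least $\tau>0$* if $\langle v,x\rangle$ has variance at least $\tau^2$ under $\lambda$, for every unit vector $v$ parallel to $F$. Necessarily $\tau\le R$.

**Lemma 3.** *If $\lambda$ has width at least $\tau$, and a unit function $\theta$ satisfies $\sum_j\lambda_j\theta(x_j)^2\le e^2$, then $\theta$ or $-\theta$ is $(6eR/\tau)$-close to $F$.*

*Proof.* Choose the sign so that $\nabla\theta=a\nabla\theta_F+v$, with $a\ge0$ and $v$ parallel to $F$. Then $\|v\|\le e/\tau$. Also $1-a\le1-a^2=\|v\|^2\le\|v\|$, so the two gradients differ by at most $\sqrt2e/\tau$. At the mean of $\lambda$, we have $|\theta|\le e$ and $\theta_F=0$. Thus $|\theta-\theta_F|\le e+3\sqrt2eR/\tau\le6eR/\tau$ on the ball of radius $2R$. ∎

On each facet, choose $D$ data points that generate it. Let $\tau_0>0$ be a lower bound on the widths of the uniform distributions on these sets.

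**Theorem 1 (Robust recovery under the FBC).** *Assume the FBC, and also (d$_q$) if $q>0$. Let the observations be as in Lemma 2. For every $D$ observed points, list a unit function vanishing on them, with both signs. If $\gamma\ge6R\varepsilon/\tau_0$ and $\delta=\kappa(\gamma+2\varepsilon)/\rho<1$, then Algorithm 1 returns a polytope satisfying (1).*

*Proof.* Apply Lemma 3, with $e=\varepsilon$, to the function vanishing on the noisy copies of the $D$ points chosen on $F$. Then apply Lemma 2. ∎

For $q=\varepsilon=\gamma=0$, we get $\hat P=P$, which is the recovery guarantee of [1]. In general, $\gamma=6R\varepsilon/\tau_0$ gives $\delta=O(\varepsilon)$. This order is optimal, because the noise could be a translation of all the data.

## 4 Filtered facet-based polytope identification (FFPI)

The list in Theorem 1 has $2\binom{n+q}{D}$ entries when there are $q$ outliers. We now build a much shorter list, for $q=0$.

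The idea is that an affine function that is nonnegative on a large Gaussian sample has a mean much larger than its standard deviation. It is therefore nearly constant on most of that sample. Hence any nonnegative function that varies substantially over the data can be used to separate points while keeping such a sample together. The function $\theta_F$ is of this kind until only points of $F$ remain. We search for such functions through a convex relaxation.

### 4.1 Preliminaries

We regard the $d$ coefficients of an affine function $\theta$ as indeterminates, so that $\theta(x)$ is a linear form for each point $x$. Write $f\preceq g$ if $g-f$ is a sum of squares (SOS).

For $h\geq1$, the binary form $A^{2h}-B^{2h}-2hB^{2h-1}(A-B)$ is nonnegative, hence SOS. Taking $A=f$ and $B=\mathbb Ef$, for a random polynomial $f$, gives
$$(\mathbb Ef)^{2h}\preceq\mathbb Ef^{2h}.\tag{2}$$
The identity
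$$g^h-f^h=(g-f)\textstyle\sum_{i<h}g^if^{h-1-i}\tag{3}$$
shows that $0\preceq f\preceq g$ implies $f^h\preceq g^h$.

Fix $\alpha\in(0,1]$ and an even integer $p\ge2$, and set
$$k=\lceil\log_2(4/\alpha)\rceil,\qquad \ell=kp,\qquad\eta=1/4000.$$
Let $Z$ be a finite set of points. A linear functional $L$ on polynomials of degree at most $2\ell$ is *$Z$-positive* if
$$L(1)=1,\qquad L(f^2)\ge0,\qquad L\big(\theta(z)\theta(z')g^2\big)\ge0$$
for all $z,z'\in Z$, $\deg f\le\ell$ and $\deg g\le\ell-1$. These are semidefinite constraints on $L$. By bilinearity they extend to $z,z'\in\operatorname{conv}(Z)$. Evaluation at an affine function that is nonnegative on $Z$ is $Z$-positive.

Given such an $L$, a family $f=(f_j)$ of linear forms and a probability vector $\lambda$, define
$$\|f\|_\lambda=L\Big(\big(\textstyle\sum_j\lambda_jf_j^{2k}\big)^p\Big)^{1/(2\ell)},\qquad \Delta(x,x')=L\big((\theta(x)-\theta(x'))^{2k}\big)^{1/(2k)}.$$
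We write $\|f\|_I$ when $\lambda$ is uniform on a set $I$.

**Lemma 4.** *Let $L$ be $Z$-positive.*

- *(a) $\|\cdot\|_\lambda$ is a seminorm, and $\Delta$ satisfies the triangle inequality.*
- *(b) If $c\ge0$ and $\lambda_jc_j^{2k}\le c^{2k}\lambda'_j$ for all $j$, then $\|(c_jf_j)\|_\lambda\le c\|f\|_{\lambda'}$.*
- *(c) $\sum_j\lambda_jL(f_j^{2k})\le\|f\|_\lambda^{2k}$.*
- *(d) If $z_j,z_j'\in\operatorname{conv}(Z)$, then $\|\theta(z_j)-\theta(z_j')\|_\lambda\le\|\theta(z_j)+\theta(z'_j)\|_\lambda$.*

*Proof.* Using (2) with exponent $2k$, then (3), then (2) with exponent $p$, we see that $f\mapsto\|f\|_\lambda^{2\ell}$ is convex. It is also nonnegative, even and homogeneous of degree $2\ell$, so its $2\ell$-th root is a seminorm. The same argument applies to $f\mapsto L(f^{2k})$. This proves (a).

Part (b) follows from (3). For (c), let $A=\sum_j\lambda_jf_j^{2k}$ and $B=L(A)$ in the binary form above, with $2h=p$, and apply $L$.

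For (d), let $A_j=\theta(z_j)+\theta(z_j')$ and $B_j=\theta(z_j)-\theta(z_j')$, so that $A_j^2-B_j^2=4\theta(z_j)\theta(z'_j)$. By two applications of (3), the polynomial $(\sum\lambda_jA_j^{2k})^p-(\sum\lambda_jB_j^{2k})^p$ is a sum of terms $\theta(z_j)\theta(z_j')$ times an SOS of degree $2\ell-2$. Hence $L$ is nonnegative on it. ∎

### 4.2 The moment condition

**Definition (Core).** A set $I$ of indices of data points on a facet $F$ is a *core of width $\tau>0$* if the following hold.

1. Every probability vector on $I$ with entries at most $2/|I|$ has width at least $\tau$.
2. There is a point $\mu$ such that every $X$-positive $L$ satisfies
$$\|\theta(x_j)-\theta(\mu)\|_I\le\eta M,\qquad\text{where }M=L\big(\theta(\mu)^{2\ell}\big)^{1/(2\ell)}.\tag{4}$$

By compactness, the first condition holds for some $\tau>0$ if every subset containing at least half of $I$ generates $F$. The second is affinely invariant, and it is preserved when points are added to $X$. A core need not contain all the data points of its facet.

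### 4.3 The algorithm

For weights $u\in[0,1]^n$, write $u(J)=\sum_{j\in J}u_j$, $|u|=\sum_ju_j$ and $\bar u=u/|u|$. To *restrict* $u$ to $J$ is to set its other entries to zero.

> **Algorithm 2 (FFPI).**
>
> *Input:* $y_1,\dots,y_n$ and $s,\alpha,p,\varepsilon,\gamma$.
>
> Set $\omega=12\eta$, $b=(1+1/\eta)\sqrt D\,\varepsilon$ and $Z=\{y_j\pm be_i:j\le n,\ i\le D\}$. Starting from an empty list, call Explore$(1,\dots,1)$. Then run Algorithm 1 with $q=0$.
>
> **Explore$(u)$:**
>
> 1. If $|u|<\alpha n/2$, return. Otherwise, look for a $Z$-positive $L$ such that
> $$\|\theta(y_j)\|_{\bar u}^{2\ell}\le1,\qquad\sum_{i,j}\bar u_i\bar u_j\Delta(y_i,y_j)^{2k}\ge4^{-2k}.\tag{5}$$
> 2. *Fit.* If there is none, compute a unit function $\hat\theta$ minimizing $\sum_j\bar u_j\hat\theta(y_j)^2$. Add $\pm\hat\theta$ to the list and return.
> 3. Let $B(c,t)=\{j:\Delta(y_j,y_c)\le t\}$. Call $c$ *heavy* if $u(B(c,2\omega))>\alpha n/4$. Take a maximal set $\mathcal C$ of heavy indices at pairwise distances greater than $4\omega$.
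> 4. *Filter.* If some $c\in\mathcal C$ has $u(B(c,18\omega))\ge|u|-\alpha n/4$, choose one such $c$. Call Explore$(u')$ and return, where
> $$u'_j=u_j\Big(1-\frac{\Delta(y_j,y_c)^{2k}}{\max_{i:u_i>0}\Delta(y_i,y_c)^{2k}}\Big).$$
> 5. *Split.* Otherwise, for each $c\in\mathcal C$ with $u(B(c,6\omega))\le|u|/2$, call Explore on $u$ restricted to $B(c,6\omega)$. If $\mathcal C$ has any other elements, choose one of them, $c_0$, and call Explore on $u$ restricted to $B(c_0,18\omega)$.

Both constraints in (5) are linear in $L$, so step 1 is an SDP. Step 2 is a weighted principal component analysis. The denominator in step 4 is positive by (5).

### 4.4 Identifiability and computational cost

**Theorem 2 (Recovery by FFPI).** *Let $x_j\in P$ and $\|y_j-x_j\|\le\varepsilon$ for all $j$.*

1. *FFPI solves at most $n\,2^{O(k^2)}$ SDPs, each of size $\mathrm{poly}(n)\,d^{O(\ell)}$. Its total cost is $\mathrm{poly}(n)\,d^{O(\ell)}2^{O(k^2)}$.*
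2. *If a facet $F$ has a core of width $\tau$ and size at least $\alpha n$, the list contains a function $\gamma_0$-close to $F$, where $\gamma_0=2\cdot10^5\sqrt{D/\alpha}\,R\varepsilon/\tau$.*
3. *Suppose the FBC hold and every facet has such a core. If $\gamma\ge\gamma_0$ and $\delta=\kappa(\gamma+2\varepsilon)/\rho<1$, the output satisfies (1). In particular, $\hat P=P$ when $\varepsilon=\gamma=0$.*

*Proof.* **Size of the recursion tree.** The balls $B(c,2\omega)$, $c\in\mathcal C$, are disjoint, so $|\mathcal C|<4/\alpha\le2^k$. Every recursive call strictly reduces the support of $u$, so a path has at most $n$ steps.

Each call in step 5 removes weight greater than $\alpha n/4$, because the test in step 4 failed. A path therefore has fewer than $4/\alpha$ splitting steps. At most $k$ of these are restrictions to a ball of radius $6\omega$, since each such restriction at least halves $|u|$. Apart from these halving calls, a node has at most one child.

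A maximal path is thus determined by which of its splitting steps are halving calls, and by the centers they use. There are at most $(1+4^k)^k$ such paths. Each SDP has $O(n^2d^2)$ blocks of order at most $(d+1)^\ell$. This proves part 1.

For part 2, fix a core $I$ of $F$ with $|I|\ge\alpha n$. Call a node *good* if $u(I)\ge|I|/2$. At a good node, set $\lambda_j=u_j/u(I)$ for $j\in I$ and $\lambda_j=0$ otherwise. Then
$$\lambda_j\le2/|I|,\qquad\lambda_j\le(2/\alpha)\bar u_j\le2^k\bar u_j.\tag{6}$$

**The core is a small cluster.** Let $L$ solve (5) at a good node. The set $\operatorname{conv}(Z)$ contains the Euclidean ball of radius $(1+1/\eta)\varepsilon$ around $y_j$. It therefore contains $x_j$ and the two points $x_j\pm(y_j-x_j)/\eta$. Hence $L$ is $X$-positive, and Lemma 4(d) and (4) give
$$\|\theta(y_j)-\theta(x_j)\|_I\le\eta\|\theta(x_j)\|_I\le\eta(1+\eta)M.$$
It follows that $\|\theta(y_j)-\theta(\mu)\|_I\le3\eta M$. By (5), (6) and Lemma 4(a,b),
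$$M\le\|\theta(y_j)\|_\lambda+\|\theta(y_j)-\theta(\mu)\|_\lambda\le\sqrt2+3\sqrt2\,\eta M.$$
So $M\le2$, and Lemma 4(c) yields
$$\frac1{|I|}\sum_{j\in I}\Delta(y_j,\mu)^{2k}\le(\omega/2)^{2k}.\tag{7}$$
Let $I_0=\{j\in I:\Delta(y_j,\mu)\le\omega\}$. Markov's inequality gives $|I\setminus I_0|\le4^{-k}|I|$. Since $k\ge2$, we get $u(I_0)>\alpha n/4$. In particular, every index of $I_0$ is heavy.

**Filtering removes little of the core.** In step 4, the ball $B(c,18\omega)$ must meet $I_0$, so $\Delta(y_c,\mu)\le19\omega$. By (7) and Minkowski's inequality,
$$\sum_{j\in I}u_j\Delta(y_j,y_c)^{2k}\le|I|(20\omega)^{2k}\le|I|\,16^{-2k}.$$
By (5), the triangle inequality and Minkowski's inequality,
$$\sum_ju_j\Delta(y_j,y_c)^{2k}\ge|u|\,8^{-2k}\ge\tfrac12|I|\,8^{-2k}.$$
Hence at most a fraction $2\cdot4^{-k}$ of the weight removed in this step comes from $I$.

**Splitting keeps the core together.** By maximality of $\mathcal C$, some $c\in\mathcal C$ is within distance $4\omega$ of an index of $I_0$. Then $I_0\subseteq B(c,6\omega)$. If this ball has weight at most $|u|/2$, it defines a child. Otherwise it meets $B(c_0,6\omega)$, since both balls have more than half the weight, and so it lies in $B(c_0,18\omega)$. In either case, some child loses at most $4^{-k}|I|$ of the weight on $I$.

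Start at the root, and follow such a child at each split. As long as the nodes visited are good, the total weight lost from $I$, including the next step, is at most
$$2\cdot4^{-k}n+\frac4\alpha4^{-k}|I|\le\frac6\alpha\cdot\frac{\alpha^2}{16}|I|<\frac{|I|}2.$$
By induction all nodes of this path are good. The path is finite, so it ends at a good node where (5) is infeasible.

**The last node identifies the facet.** The function $\theta^*=\theta_F+b+\varepsilon$ is nonnegative on $Z$, and $0\le\theta^*(y_j)\le b+2\varepsilon$ for $j\in I$. Let
$$\nu=\Big(\sum_i\bar u_i\theta^*(y_i)^{2k}\Big)^{1/(2k)},$$
and suppose $\nu>2(b+2\varepsilon)$. For each $j\in I$, Minkowski's inequality gives
$$\sum_i\bar u_i\big(\theta^*(y_i)-\theta^*(y_j)\big)^{2k}\ge(\nu/2)^{2k}.$$
Since $\bar u(I)\ge\alpha/2\ge2^{-k}$, evaluation at $\theta^*/\nu$ then solves (5), a contradiction.

Thus $\nu\le2(b+2\varepsilon)$, and
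$$\sum_j\bar u_j\hat\theta(y_j)^2\le\sum_j\bar u_j\theta_F(y_j)^2\le9(b+2\varepsilon)^2.$$
By (6),
$$\Big(\sum_j\lambda_j\hat\theta(x_j)^2\Big)^{1/2}\le3\sqrt{2/\alpha}\,(b+2\varepsilon)+\varepsilon\le2\cdot10^4\sqrt{D/\alpha}\,\varepsilon.$$
Lemma 3 proves part 2, and Lemma 2 proves part 3. ∎

For exact data with $d=r$, the columns of $W$ follow from the facets by solving $r$ linear systems. For $d<r$, this last step is a vertex enumeration, as in [1], and is not included in the cost above.

**Remark 2 (Success can be checked).** For exact data satisfying the FBC, take $\varepsilon=\gamma=0$. A kept function whose zeros among the data span a hyperplane defines a facet of $P$. If the number of facets is known, as it is when $d=r$, one can check whether all were found and run BFPI otherwise. The combined algorithm is correct on every such instance, and is fast whenever the cores exist.

## 5 Random data on the facets

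We consider two models for the points on a facet $F$. Their parameters need not be known and may differ between facets.

- **Smoothed model.** Here $x=\mu+A(g+K\zeta)$, where $\mu\in F$, the columns of $A$ form a basis of the directions of $F$, $g$ is standard Gaussian, and $K\ge0$. The vector $\zeta$ is centered and independent of $g$. It is either 1-subgaussian, in which case we set $\Lambda=1+K^2$, or isotropic log-concave, in which case we set $\Lambda=1+K^2k$. The choice $K=0$ gives a Gaussian with arbitrary nondegenerate covariance.
- **Dirichlet model.** Here $x=\sum_ih_iv_i$, where the $v_i$ are at most $r$ points of $F$ that generate it, for example its vertices. The vector $h$ is Dirichlet with parameters $a_i\ge\ell$. We set $\Lambda=1$.

For the smoothed model we use two known results, both with an absolute constant $C$.

- If $\zeta$ is centered and 1-subgaussian, then $\mathbb E\langle t,\zeta\rangle^{2k}\preceq(Ck)^k\|t\|^{2k}$ [7, Theorem 1.6].
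- If $\zeta$ is isotropic log-concave, then $\mathbb E\langle t,\zeta\rangle^{2k}\preceq(Ck)^{2k}\|t\|^{2k}$ [21].

**Theorem 3 (Random samples contain cores).** *There is an absolute constant $C$ such that the following holds for every even $p\ge C\Lambda$. Draw $N$ independent points from either model. With probability at least $1-(r\ell)^{C\ell}/N$, at least $N/2$ of them form a core of $F$ in every data set in $P$ that contains the sample.*

*Proof.* We may assume $N\ge(r\ell)^{C\ell}$. Almost surely any $D$ sample points generate $F$. So the first condition of the definition holds, for some $\tau>0$, for every subset of size at least $N/2$. It remains to prove (4).

**A common representation.** In the smoothed model, set $S=1$ and $t=A^\top\nabla\theta$. In the Dirichlet model, write $h_i=G_i/\sum_jG_j$ with independent $G_i\sim\mathrm{Gamma}(a_i)$, and set
$$a_0=\sum_ia_i,\quad \mu=\sum_i\frac{a_i}{a_0}v_i,\quad S=\frac1{a_0}\sum_iG_i,\quad t_i=\frac{\sqrt{a_i}}{a_0}\theta(v_i).$$
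In both models, with $t_0=\theta(\mu)$,
$$\xi:=S\,\theta(x)=t_0+\sum_{i\ge1}t_iw_i,$$
where $w_i=g_i+K\zeta_i$ or $w_i=(G_i-a_i)/\sqrt{a_i}$, respectively. Put $\sigma^2=\sum_{i\ge1}t_i^2$ and $Q=t_0^2+\sigma^2$. We prove SOS inequalities in the formal variables $t_0,t_1,\dots$, and then substitute the linear forms above.

We will use the following comparison. Let $e_i$ be independent symmetric variables with $\mathbb Ee_i^{2j}\le(2j-1)!!\,c^j$ for $j\le h$. Comparing the coefficients of the monomials $\prod t_i^{2j_i}$ with the Gaussian case gives
$$\mathbb E\big(\textstyle\sum_it_ie_i\big)^{2h}\preceq(2h-1)!!\,(c\sigma^2)^h.\tag{8}$$
If the moment inequalities are reversed, so is (8).

**An upper bound on the moments.** For an absolute constant $C_1$,
$$\mathbb E(\xi-t_0)^{2k}\preceq(C_1\Lambda k\sigma^2)^k.\tag{9}$$
In the smoothed model, this follows from (2) and the two cited results. In the Dirichlet model, let primes denote an independent copy. By (2), the left side of (9) is $\preceq\mathbb E(\xi-\xi')^{2k}$. The moment generating function of $G_i-G_i'$ is $(1-z^2)^{-a_i}$. Thus, for $j\le k$,
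$$\mathbb E(G_i-G_i')^{2j}=(2j-1)!!\,2^ja_i(a_i+1)\cdots(a_i+j-1)\le(2j-1)!!\,(4a_i)^j,$$
and (8) applies with $c=4$.

**Nonnegativity bounds the variance.** We construct a random vector $\beta$, determined by the two independent draws, such that $V=\sum_{i\ge1}t_i\beta_i$ satisfies
$$\mathbb E[\xi\xi'\mid\beta]\preceq Q-V^2,\qquad\mathbb EV^{2\ell}\succeq(2\ell-1)!!\,(\sigma^2/4)^\ell.\tag{10}$$

In the smoothed model, take $\beta=(g-g')/2\sim\mathcal N(0,I/2)$. It is independent of $g+g'$, $\zeta$ and $\zeta'$. Therefore $\mathbb E[\xi\xi'\mid\beta]=t_0^2-V^2+\sigma^2/2$, and (10) holds.

In the Dirichlet model, take $\beta_i=\sqrt{a_i}B_i$, where $B_i=(G_i-G_i')/(G_i+G_i')$. The variable $B_i$ is symmetric, it is independent of $G_i+G_i'\sim\mathrm{Gamma}(2a_i)$, and $B_i^2\sim\mathrm{Beta}(1/2,a_i)$. Given $\beta$, the means of $\xi$ and $\xi'$ are $t_0+V$ and $t_0-V$. Adding their conditional covariance to the product of these means gives
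$$\mathbb E[\xi\xi'\mid\beta]=t_0^2-V^2+\tfrac12\sum_{i\ge1}t_i^2(1-B_i^2).$$
Moreover, for $j\le\ell\le a_i$,
$$\mathbb E\beta_i^{2j}=\frac{(2j-1)!!\,a_i^j}{(2a_i+1)(2a_i+3)\cdots(2a_i+2j-1)}\ge(2j-1)!!\,4^{-j}.$$
The reversed form of (8) completes the proof of (10).

The polynomial $\Pi=\sum_{j<\ell}Q^{\ell-1-j}V^{2j}$ is SOS, and it depends on the draws only through $\beta$. Since $(Q-V^2)\Pi=Q^\ell-V^{2\ell}$ and $(2\ell-1)!!\ge(\ell/3)^\ell$, we obtain
$$\mathbb E[\xi\xi'\Pi]\preceq Q^\ell-(\ell/12)^\ell\sigma^{2\ell}.\tag{11}$$

**Passing to the sample.** Replace the expectation in (9) by the sample average, and the one in (11) by the average over $\lfloor N/2\rfloor$ disjoint pairs.

Each of the two random polynomials expands into at most $\ell(r+1)^{2\ell}$ terms. Each term is a monomial times a product of at most $2\ell$ of the variables $w_i,w_i',\beta_i$. These variables are subexponential, with $L^{4\ell}$ norms $O((1+K)\ell)=O(\ell^2)$, where $K=0$ in the Dirichlet model. By the inequalities of Hölder and Chebyshev, the errors in the coefficients have absolute sum at most $1$, except with probability $(r\ell)^{O(\ell)}/N$.

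Every monomial of degree $2h$, with either sign, is $\preceq Q^h$. To see this, write it as $fg$ with monomials of degree $h$, and use $\pm2fg\preceq f^2+g^2\preceq2Q^h$. If $t_0$ does not occur, the same holds with $\sigma^{2h}$ in place of $Q^h$. Hence (9) holds for the sample with a larger absolute constant $C_2$, and (11) holds for the sample with $2Q^\ell$ in place of $Q^\ell$.

Now let $L$ be $X$-positive. Each pair has $L(\xi\xi'\Pi)\ge0$, because $\xi\xi'=SS'\theta(x)\theta(x')$. Using (2),
$$(\ell/12)^\ell L(\sigma^{2\ell})\le2L(Q^\ell)\le2^\ell\big(M^{2\ell}+L(\sigma^{2\ell})\big).$$
For $\ell\ge48$, this gives $L(\sigma^{2\ell})\le(48/\ell)^\ell M^{2\ell}$. Let $J$ index the sample. Raising the sample version of (9) to the power $p$ yields
$$\|\xi_j-t_0\|_J\le\sqrt{48C_2\Lambda/p}\;M\le\eta M/6,\tag{12}$$
provided $C$ is large enough.

**Removing the factor $S$.** Let $I=\{j\in J:|S_j-1|\le\eta/4\}$. In the smoothed model $I=J$. In the Dirichlet model, $S$ has mean $1$ and variance $1/a_0\le\eta^2/64$ for large $C$. Each index then belongs to $I$ with probability at least $3/4$, so $|I|\ge N/2$ except with probability $4/N$. For $j\in I$,
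$$\theta(x_j)-t_0=S_j^{-1}(\xi_j-t_0)+(S_j^{-1}-1)t_0,$$
with $S_j^{-1}\le2$ and $|S_j^{-1}-1|\le\eta/2$. Lemma 4(a,b) and (12) give
$$\|\theta(x_j)-t_0\|_I\le2\sqrt2\,\eta M/6+\eta M/2\le\eta M.\qquad∎$$

**Corollary 1 (Polynomial-time recovery of $W$).** *For every $c\ge1$ there is a constant $C$ with the following property. Let $d=r$ and $n\ge r^{C\log r}$. For each facet, suppose that at least $n/r^c$ of the data points are independent draws from one of the following:*

- *the Dirichlet model with all parameters at least $C\log r$;*
- *the smoothed model with subgaussian $\zeta$ and $K\le c$, for example a Gaussian.*

*The remaining points may be chosen by an adversary who sees these draws. Outside an event of probability $n^{-1/2}$, FFPI recovers $W$ from $X$ exactly, up to permutation, whenever $X$ satisfies the FBC. Its cost is polynomial in $n$. With noise, it has the guarantee of Theorem 2(3) at the same cost.*

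*Proof.* Take $\alpha=1/(2r^c)$ and a large even constant $p$. Then $k$ and $\ell$ are $O(\log r)$. By Theorem 3 and a union bound, all facets have cores of size at least $\alpha n$, except with probability $r^{O(\log r)}/n\le n^{-1/2}$. Apply Theorem 2, and note that $d^{O(\ell)}2^{O(k^2)}=r^{O(\log r)}$ is polynomial in $n$. ∎

The same proof covers log-concave $\zeta$ with $K\le(\log r)^{O(1)}$, once $n\ge\exp((\log r)^{C})$ for a large enough $C$. Thus any log-concave distribution on a patch of a facet is allowed, after a Gaussian perturbation within the facet of relative size $1/\mathrm{polylog}(r)$.

## 6 Hardness under the FBC alone

We now show that having many points on each facet does not suffice for efficient recovery. The reduction adapts the use of knapsack problems to prove that degeneracy testing is hard [6, 10]. The additional task is to place the hidden facet in a simplex that satisfies all the FBC.

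**Theorem 4 (Hardness of recovery).** *Consider rational instances with $d=r$ that satisfy the FBC with a given parameter $s\ge n/4$.*

1. *Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm recovers $W$ on all such instances.*
2. *Under the randomized exponential time hypothesis, no algorithm does so in time $2^{o(r)}$ times a polynomial in the input size. This remains true for instances with $s=(r-1)(r-2)t$, where $t=t(r)\geq5$ is any efficiently computable integer function with $t(r)=2^{o(r)}$.*

*Proof.* **Isolation.** Take a Subset Sum instance with positive integers $a_1,\dots,a_N$, $N\ge2$, and target $T$. Choose independent uniform weights $\pi_i\in\{1,\dots,2N\}$. Replace $a_i$ by $(2N^2+1)a_i+\pi_i$, and consider all targets $(2N^2+1)T+j$ with $0\le j\le2N^2$. Any solution of a new instance solves the original one. If the original is solvable, the isolation lemma [19] shows that, with probability at least $1/2$, its solution of minimum $\pi$-weight is unique. One of the new instances then has exactly one solution.

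Passing to signs, it suffices to find $\chi\in\{\pm1\}^N$ with $a^\top\chi=\beta$, under the promise that there is exactly one. The promise implies $\beta\ne0$, since otherwise $-\chi$ would also be a solution.

**Construction.** Let $\mathcal A=\{\pm e_1,\dots,\pm e_N,a/\beta\}$. Choose a rational simplex $\operatorname{conv}(c_0,\dots,c_N)\subset\mathbb R^N$ of polynomial bit size that contains $\mathcal A$ in its interior. Let $B=1+\max_i\|c_i\|_1$. In $\mathbb R^N\times\mathbb R$, set $o=(0,1)$ and $w=(0,-B)$. The data consist of:

- $Nt$ equally spaced points on each *upper segment* $(o,(v,0)]$, for $v\in\mathcal A$;
- $(N+1)t$ equally spaced points on each *lower segment* $(w,w+\tfrac12(c_i,B)]$, for $0\le i\le N$.

The closed endpoint of each segment is included. These points are distinct and can be computed without knowing $\chi$. With $s=N(N+1)t$, we have $n=(3N^2+3N+1)t\le4s$.

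Define
$$\mathcal K=w+\operatorname{cone}\{(c_i,B):0\le i\le N\},\qquad P=\mathcal K\cap\{(x,h):\chi^\top x+h\le1\}.$$
Since $0<\chi^\top c_i+B<2B$, the set $P$ is a simplex with $r=N+2$ vertices, and it contains the lower segments. It also contains the upper segments, because their endpoints are in $\mathcal K$ and $\chi^\top v\le1$ on $\mathcal A$.

**The FBC hold.** Each facet of $P$ through $w$ contains $N$ lower segments. The remaining facet contains the $N+1$ upper segments associated with $\chi_1e_1,\dots,\chi_Ne_N$ and $a/\beta$. So each facet contains $s$ data points, and they generate it.

For Assumption 1.d, let $\theta\ge0$ define a facet of $\operatorname{conv}(X)$ with at least $s$ data points. On each segment, $\theta$ vanishes either everywhere or at no more than one point.

If $\theta$ vanishes on a whole lower segment, then $\theta(w)=0$. Nonnegativity on the other lower segments gives $\theta\ge0$ on $\mathcal K$. So $\theta$ defines a facet of $\mathcal K$, and hence of $P$.

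Otherwise, $\theta$ vanishes on at least $N+1$ whole upper segments. With fewer, it would have at most $N^2t+2(N+1)<s$ zeros among the data. Thus $\theta(o)=0$, and we can write $\theta(x,h)=z_0(1-h)-z^\top x$. Nonnegativity at $(\pm e_i,0)$ gives $|z_i|\le z_0$, so we may scale to $z_0=1$. For each $i$, at most one of the two points $(\pm e_i,0)$ is a zero. Having $N+1$ zero segments therefore forces $z\in\{\pm1\}^N$ and $a^\top z=\beta$. Hence $z=\chi$, and $\theta$ again defines a facet of $P$.

**Conclusion.** Translate the points into the nonnegative orthant and append a coordinate equal to one. This gives a nonnegative matrix $X$ of rank $r$. From $W$, one computes the facets of $P$ and reads off $\chi$. We run the recovery algorithm with a time limit on each instance with $\beta\neq0$ produced by isolation, and verify its answers.

With $t=5$, a polynomial-time algorithm would place Subset Sum in RP. This proves part 1. An algorithm as in part 2 would solve Subset Sum with $O(N)$-bit integers in randomized time $2^{o(N)}$. By the sparsification lemma [16] and the standard reduction from 3-SAT, this contradicts the randomized exponential time hypothesis. ∎

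Taking $t=r^{\Theta(\log r)}$ gives hard instances with as many points per facet as in Corollary 1. The gain in that corollary therefore depends on how the points are distributed within the facets.

## 7 Conclusion

We extended the facet-based recovery theorem of [1] to noise and outliers (Theorem 1). We showed that facets carrying enough Gaussian, highly mixed Dirichlet or smoothed log-concave points can be found in polynomial time, wherever the other data lie in the polytope (Theorems 2 and 3, Corollary 1). Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm works under the FBC alone (Theorem 4).

These results are theoretical. The constants are large, we have not bounded the condition number $\kappa$, and FFPI has not been implemented. Three questions remain open:

- whether quasi-polynomially many points per facet are necessary for efficient recovery;
- whether unsmoothed log-concave distributions, such as the uniform distribution on a facet, can be handled at the same cost;
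- whether FFPI can tolerate points far outside the polytope, as the enumeration in Theorem 1 does.
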